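# On Logical Depth, the Time-Bounded Coding Theorem, and Derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Coding Theorem, one shortest program accounts for a constant fraction of the a priori probability of a string. It is an open problem whether this survives a time bound $d$. We treat the problem for conditional complexity and for $d$ at least exponential in the length of the string. In this range we show that the theorem holds, with a constant additive term and a polynomial loss in time, if and only if prBPP = prP. In the same range, this equality is also equivalent to the statement that Bennett's conditional logical depth is, up to a polynomial, the running time of a nearly shortest program. There is no intermediate case. If prBPP ≠ prP, then some strings of constant time-bounded conditional probability cannot be compressed by even one bit in polynomially more time. Under the Nondeterministic Strong Exponential Time Hypothesis, the time bound for the short program cannot be $d^{2-\varepsilon}$. With empty condition and additive term $O(\log\log d)$, the theorem is equivalent to derandomizing exponential time with logarithmic advice. Relative to an oracle, that version holds although BPE ≠ E.

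## 1 Introduction

A string can be likely to appear quickly for two reasons. It may have one short program that is fast, or it may have very many long programs that are fast. Without a time bound the distinction disappears, since many long programs can be traded for a short one. But the short program obtained in the usual way runs all the long ones, and so it can be exponentially slower.

For this reason Bennett [5] did not define logical depth as the running time of a nearly shortest program. His definition gives weight to many long programs. We determine what it takes for the two notions to agree.

### 1.1 Related Work

Levin's Coding Theorem [14] states that $-\log Q(x)=K(x)+O(1)$, also in the presence of a condition $y$. (Notation is in Section 2.) When comparing the versions of logical depth, Antunes, Souto and Vitányi [1] single out as a major open problem whether

$$-\log Q^d(x)=K^d(x) \tag{1}$$

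up to a small additive term. They refer to Exercises 7.6.3 and 7.6.4 of [16]. The identity would tie logical depth to the computational depth $K^d(x)-K(x)$ of [4]. On the Busy Beaver scale of [2, 25] the question does not arise, since an exponential loss in time is invisible there.

Antunes and Fortnow [3] obtained (1) with a polynomial loss in time and an additive term $O(\log d)$, assuming that exponential time is hard for subexponential space. Hardness for nondeterministic circuits suffices [8, 18]. For $d\ge 2^{|x|}$ such a term is as large as the string itself.

Some converses are known for Levin's complexity $Kt$. Hu, Lu and Oliveira [10] showed that a weak coding theorem, with bound $Kt(x)\le(|x|/\delta)^\varepsilon$ for strings sampled with probability $\delta$, is equivalent to EXP ≠ BPP. Oliveira [20] showed that a linear relation between $Kt$ and its randomized version $rKt$ follows from derandomization, and implies derandomization of exponential time with linear advice. Kabanets and Kolokolova [13] characterized the time-bounded chain rule. Other characterizations of prBPP = prP appear in [9, 15, 17].

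### 1.2 Results

The main result (Theorem 4) is that prBPP = prP is equivalent to each of the following statements. All of them are required to hold for every condition $y$.

- Identity (1) holds with a constant additive term, and the same $d$ on both sides, for some optimal machine of polynomial overhead and all $d\ge2^{c(|x|+1)}$.
- Bennett's depth and the running time of nearly shortest programs agree up to a polynomial in the depth and in $2^{|x|}$.
- The running time of nearly shortest programs obeys the slow growth law, with the same precision.
- A string produced in time $d$ with probability $\delta$ has $Kt$-complexity $O(\log(d/\delta))$.

Deriving these statements from derandomization is an efficient version of Levin's argument (Theorem 1). The main work is the converse. We show that saving a single bit on strings of constant probability already implies prBPP = prP (Theorems 2 and 3).

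Under the hypothesis NSETH, the conditional form of (1) fails by $|x|-O(1)$ on every machine of overhead $t^{2-\varepsilon}$. This includes the reference machine of [1] (Theorem 5 and Corollary 3). If probabilistic linear time can be derandomized in nearly quadratic time, then the exponent 2 is exact.

For the empty condition, $d\ge 2^{|x|}$ and additive term $O(\log\log d)$, the exact equivalent is derandomization with logarithmic advice (Theorem 6). No relativizing argument removes the advice (Theorem 7).

Section 2 fixes notation and Section 3 recalls the versions of depth. Section 4 proves the equivalence, Section 5 treats the overhead, and Section 6 treats the empty condition.

## 2 Preliminaries

Strings are binary, $|x|$ is the length of $x$, and $\log$ has base 2. Time is counted on multitape Turing machines. Time bounds and significance levels that are not integers are rounded down.

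### 2.1 Derandomization

A *promise problem* is a pair of disjoint sets, its yes-instances and its no-instances. An algorithm for it must keep its time bound on all inputs, but may answer arbitrarily outside the two sets. The classes prP and prBPP consist of the promise problems solvable in polynomial time, deterministically and with error at most $1/3$, respectively. The classes prE and prBPE allow time $2^{O(m)}$ on inputs of length $m$. In prE$/g(m)$ the algorithm also receives $g(m)$ bits of advice that depend only on $m$.

For rational $a\ge1$, let $\mathrm{Der}(a)$ be the statement that every promise problem solvable in probabilistic linear time is solvable in deterministic time $O(m^a)$. It is standard (see [9]) that prBPP = prP if and only if the acceptance probability of a circuit can be approximated within $1/10$ in deterministic polynomial time. Hence prBPP = prP if and only if $\mathrm{Der}(a)$ holds for some $a$.

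### 2.2 Kolmogorov Complexity

We use the model of [1]. A *prefix machine* $T$ reads its program $p$ from a one-way tape and has the condition $y$ on a sequential read-only tape. We write $T^d(p,y)=x$ if it halts within $d$ steps with output $x$, having read exactly $p$. When the program tape holds coin flips, $T$ is a probabilistic machine with input $y$. Put

$$K_T^d(x|y)=\min\{|p|:T^d(p,y)=x\},\qquad Q_T^d(x|y)=\sum_{T^d(p,y)=x}2^{-|p|}.$$

Clearly $-\log Q_T^d(x|y)\le K_T^d(x|y)$.

**Definition 1.** A prefix machine $V$ has *overhead* $f$ if for every prefix machine $T$ there are a string $\pi$ and a constant $c$ such that $T^t(p,y)=x$ with $t\ge2$ implies $V^{cf(t)}(\pi p,y)=x$.

We fix a reference machine $U$ of overhead $t\log t$ and omit the subscript $U$. We omit $d$ if there is no time bound, and $y$ if it is empty. Levin's complexity is $Kt(x|y)=\min_d\,(K^d(x|y)+\log d)$.

We use the following standard facts [16].

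- Every $x$ of length $n$ has a *print program* of length $2n+O(1)$ that runs in time $O(n\log n)$.
- By Kraft's inequality, for each $y$ and $n\ge1$ at most $2^{n-1}$ strings have a program shorter than $n$.
- (Coding Theorem.) If $\mu(x|y)\ge0$ is semicomputable from below and $\sum_x\mu(x|y)=O(1)$, then $\mu(x|y)=O(2^{-K(x|y)})$. This applies to $\mu=Q$.
- (Kraft–Chaitin.) If lengths $l_1,l_2,\ldots$ with $\sum2^{-l_i}\le1$ arrive one by one, then prefix-free codewords of these lengths can be assigned on arrival. The time is polynomial in the total length so far.

## 3 Three Versions of Logical Depth

**Definition 2.** The logical depth of $x$ given $y$ at significance $b\ge0$ has the versions

$$\begin{aligned}
\mathrm{depth}^{(1)}_b(x|y)&=\min\{d:Q^d(x|y)\ge2^{-b}Q(x|y)\},\\
\mathrm{depth}^{(2)}_b(x|y)&=\min\{d:U^d(p,y)=x\text{ for some }p\text{ with }|p|\le K(p|y)+b\},\\
\mathrm{depth}^{(3)}_b(x|y)&=\min\{d:K^d(x|y)\le K(x|y)+b\}.
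\end{aligned}$$

All three go back to [5], where version 2 is the final choice. Versions 1 and 2 are the ones compared in [1]. Version 3 is the running time of a nearly shortest program. The next lemma is known ([5], Lemma 3; [16], Theorem 7.7.1). We include a proof of its conditional form.

**Lemma 1.** *There is a constant $c$ such that for all $b$ and all arguments $(x|y)$,*

$$\mathrm{depth}^{(2)}_{b+c}\le\mathrm{depth}^{(1)}_b,\qquad \mathrm{depth}^{(1)}_{b+2\log(b+1)+c}\le\mathrm{depth}^{(2)}_b,\qquad \mathrm{depth}^{(1)}_{b+c}\le\mathrm{depth}^{(3)}_b.$$

*Proof.* (First) The Coding Theorem gives $\sum_{U(p,y)=x}2^{-K(p|y)}=O(Q(x|y))$. Suppose every $p$ with $U^d(p,y)=x$ has $|p|>K(p|y)+b+c$. For large $c$ it follows that $Q^d(x|y)<2^{-b}Q(x|y)$.

(Second) For each integer $B\ge0$, give weight $2^{B-|p|}/(B+1)^2$ to every $p$ whose output $x$ and running time $t$ satisfy $Q^t(x|y)<2^{-B}Q(x|y)$. This property is enumerable, and the total weight is at most $\sum_B(B+1)^{-2}$. Hence such a $p$ has $|p|-K(p|y)\ge B-2\log(B+1)-O(1)$. This exceeds $b$ for $B=\lfloor b+2\log(b+1)+c\rfloor$ and large $c$.

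(Third) Use $Q^d(x|y)\ge2^{-K^d(x|y)}$ and the Coding Theorem. ∎

The missing comparison is an upper bound on version 3 in terms of the other two.

## 4 The Coding Theorem with a Time Bound

### 4.1 From Derandomization to Short Programs

**Theorem 1.** *Assume $\mathrm{Der}(a)$. There are a prefix machine $D$ and a constant $c$ with the following properties.*

1. *For all $x,y$, the programs of $D$ for $x$ given $y$ have distinct lengths.*
2. *If $Q^d(x|y)\ge2^{-k}$ for integers $d\ge2$ and $k\ge0$, then one of these programs has length $k+2$ and runs in time at most $d^a\,(2^k(|x|+2)\log d)^c$.*

*Proof.* For a word $u$ over $\{0,1,\#\}$, let $P_j(u)$ be the probability that $U$, with condition $y$, halts within $2^j$ steps with an output $x$ such that $u$ is a prefix of $x\#$. Only the first $2^j$ bits of $y$ matter.

The cases $P_j(u)\ge2^{-k}$ and $P_j(u)<2^{-k-1}$ can be told apart with $O(2^k)$ random runs of $U$. After padding the instance to length $\Theta(2^k(2^j+|u|))$, this takes probabilistic linear time. So a deterministic test accepts in the first case and rejects in the second, in time $O((2^k(2^j+|u|))^a)$.

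*Task $(j,k,l)$* starts with the empty word and has $2^l$ rounds. Each round replaces the current words by those of their one-symbol extensions that the test accepts. Words of equal length describe disjoint events, so at most $2^{k+1}$ words survive a round. When a word $x\#$ is accepted, the task *requests* a codeword of length $k+2$ for $x$, unless that request was made before. If $Q^{2^j}(x|y)\ge2^{-k}$ and $|x|<2^l$, then every prefix of $x\#$ is accepted. The request has then been made by the end of the task.

Every request satisfies $2^{-k-1}\le Q(x|y)$. Hence the requests for $x$, over all tasks, have Kraft sum at most $Q(x|y)$. The total is at most 1, so all requests can be granted.

The machine $D$ performs the tasks in order of their *rank* $aj+C(k+l)$, where $C$ is a large integer constant. After each new codeword, it reads input bits for as long as the bits read form a proper prefix of some codeword. If they form a codeword for $x$, it prints $x$ and halts. Its programs are exactly the codewords, which gives property 1.

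A task spends $O(2^{aj+(a+1)(k+l)})$ steps on tests. There are $O(r^3)$ tasks of rank at most $r$. Their requests have total length $r^{O(1)}2^{O(r/C)}$, and the bookkeeping is polynomial in this length. So for large $C$ all these tasks finish within $2^rr^{O(1)}$ steps. Taking $j=\lceil\log d\rceil$ and $l=\lceil\log(|x|+1)\rceil$ gives property 2. ∎

The program does not specify $d$. This is why the additive term stays constant even for running times of Busy Beaver size.

**Corollary 1.** *Assume $\mathrm{Der}(a)$ and let $\gamma>a$. There are a machine $V$ of overhead $t^\gamma$ and a constant $c$ such that for all $x,y$ and $d\ge2^{c(|x|+1)}$,*

$$K_V^d(x|y)-4\le-\log Q_V^d(x|y)\le K_V^d(x|y).$$

*Proof.* Take a rational $\beta$ with $a<\beta<\gamma$. On program $1p$, the machine $V$ runs $D(p,y)$. On program $0p$ it runs $U(p,y)$, which takes $t$ steps say, and then idles so that its total time is between $t^\beta$ and $O(t^\beta)$. Thus $V$ has overhead $t^\gamma$.

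Let $d'=\lfloor d^{1/\beta}\rfloor$ and $k=\lceil-\log Q^{d'}(x|y)\rceil$. For large $c$ the print program gives $k\le2|x|+O(1)$. Since $a/\beta<1$, the time bound of Theorem 1 for $d'$ and $k$ is at most $d/2$ when $c$ is large. Hence $\kappa=K_V^d(x|y)$ is at most $k+3$.

The programs that start with 0 contribute at most $Q^{d'}(x|y)/2\le2^{-k}\le8\cdot2^{-\kappa}$ to $Q_V^d(x|y)$. Those that start with 1 have distinct lengths and contribute at most $2\cdot2^{-\kappa}$. So $Q_V^d(x|y)\le10\cdot2^{-\kappa}$. ∎

### 4.2 From Short Programs to Derandomization

A coding theorem does not tell us the likely output of a probabilistic computation. By running all short programs we get only a list that contains it, and for a one-bit output such a list is useless. We therefore ask many questions at once. First we make the answers reproducible, by the shift of Saks and Zhou [21].

**Lemma 2.** *Let $P_1,\ldots,P_m$ be probabilities of events and let $t\ge1$ be an integer. For an integer $0\le\sigma<4m$ define $v^\sigma\in\{0,\ldots,t\}^m$ by*

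$$v_i^\sigma=\lfloor tP_i+\sigma/(4m)\rfloor,$$

*so that $|v_i^\sigma-tP_i|<1$. There is an algorithm, polynomial in $m$ and $t$, that receives $\sigma$ and independent trials of the events, and that for at least $3m$ values of $\sigma$ outputs $v^\sigma$ with probability at least $2/3$.*

*Proof.* Call $\sigma$ *good* if every $tP_i+\sigma/(4m)$ has distance at least $1/(8m)$ from the integers. Each $i$ excludes at most one $\sigma$, so at least $3m$ values are good. By sampling, estimate all $tP_i$ with error below $1/(8m)$, with success probability at least $2/3$. Shift and round the estimates. For good $\sigma$, successful estimates give $v^\sigma$. ∎

**Definition 3.** A *batch* is a tuple $(C_1,\ldots,C_m,1^t)$, where $C_i$ is a circuit with acceptance probability $P_i$. A *list estimator* is a deterministic polynomial-time algorithm that maps each batch to a list of vectors in $\{0,\ldots,t\}^m$. At least one listed vector $v$ must satisfy $|v_i-tP_i|\le1$ for all $i$.

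The list may be much longer than the batch, and its wrong members may depend on the batch in any way. The next proof never identifies the right member. It makes choices that are safe for all members at once.

The sample is built one bit at a time, as in the diagonalization against next-bit predictors of Goldreich and Wigderson (see [9, 15]). The signs are chosen by a potential in the style of Spencer [23].

**Theorem 2.** *If a list estimator exists, then $\mathrm{prBPP}=\mathrm{prP}$.*

*Proof.* Let $C$ be a circuit with $r\ge1$ inputs and description length $s\ge r$. We may assume that $s$ is large. For $|u|\le r$, let $P(u)$ be the probability that $C$ accepts a random $r$-bit extension of $u$. Put $m=s^3$, $t=20r$ and $\eta=1/t$.

We maintain strings $u_1,\ldots,u_m$, initially empty. In each of $r$ rounds we append one bit to every $u_i$, in such a way that the average of the $P(u_i)$ changes by at most $2\eta$. At the start this average is the acceptance probability of $C$. At the end it is the fraction of the $u_i$ that $C$ accepts, which we can compute. The total error is at most $2\eta r=1/10$, as required.

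Consider one round, and let $\delta_i=(P(u_i1)-P(u_i0))/2$. Appending 1 to $u_i$ changes $P(u_i)$ by $\delta_i$, and appending 0 changes it by $-\delta_i$. So it suffices to find signs $\xi_i\in\{-1,1\}$ with $|\sum_i\xi_i\delta_i|\le2\eta m$.

Apply the list estimator, with parameter $t$, to the $2m$ circuits obtained from $C$ by fixing the prefixes $u_i0$ and $u_i1$. From each listed vector $v$ form $w\in[-\frac12,\frac12]^m$ by

$$w_i=(v_{i,1}-v_{i,0})/(2t).$$

Let $W$ consist of these vectors and their negatives. Then $|W|\le s^{O(1)}$, and some $w^*\in W$ has $|w_i^*-\delta_i|\le\eta$ for all $i$.

Choose $\xi_1,\ldots,\xi_m$ in turn, using the potential

$$\Phi_j=\sum_{w\in W}\ \prod_{i\le j}(1+\eta\xi_iw_i).$$

The two possible values of $\Phi_j$ have average $\Phi_{j-1}$. So we can keep $\Phi_j\le\Phi_0=|W|$, by exact rational arithmetic in polynomial time. All products are positive, so each final product is at most $|W|$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, every $w\in W$ satisfies

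$$\eta\sum_i\xi_iw_i\le\ln|W|+\eta^2m/4\le\eta^2m.$$

The last step holds for large $s$, because $\ln|W|=O(\log s)$ and $\eta^2m\ge s/400$. Applying this to $w^*$ and $-w^*$ gives $|\sum_i\xi_iw_i^*|\le\eta m$. Therefore $|\sum_i\xi_i\delta_i|\le2\eta m$. ∎

Next we obtain a list estimator from the saving of one bit.

**Theorem 3.** *Assume $\mathrm{prBPP}\ne\mathrm{prP}$. There is a probabilistic polynomial-time machine $S$ with the following property. For every integer $c\ge1$ there are arbitrarily large $n$ and strings $x,y$, with $|x|=n$ and $|y|\le2^{n/c}$, such that*

$$\Pr[S\text{ outputs }x\text{ on input }y]\ge2/3\qquad\text{and}\qquad K^{2^{cn}}(x|y)\ge n.$$

*Proof.* (Hashing) For $\alpha,\beta$ in the field with $2^{2n}$ elements and a string $z=z_1\cdots z_\ell$, let $h(z)$ be the first $n$ bits of $\beta\sum_iz_i\alpha^{i-1}$. There are $2^{4n}$ such functions $h$. Each is described by $O(n)$ bits, including the first irreducible binary polynomial of degree $2n$.

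Let $\ell\le2^{n-1}$. Two distinct strings of length $\ell$ collide under a random $h$ with probability at most $\ell2^{-2n}+2^{-n}\le\frac32\cdot2^{-n}$. Suppose $Y\subseteq\{0,1\}^\ell$ has $2^{n+2}$ elements. Then some $h$ has at most $7|Y|$ colliding ordered pairs in $Y$, counting the pairs $(z,z)$. By the Cauchy–Schwarz inequality this $h$ satisfies

$$|h(Y)|\ge|Y|/7>2^{n-1}. \tag{2}$$

(The machine) The input of $S$ is $y=(B,\sigma,\ell,h)$, where $B$ is a batch of length $s\ge2$. The machine runs the algorithm of Lemma 2 and writes the resulting vector as a string, with $\lceil\log(t+1)\rceil$ bits per entry. This string has at most $s^2$ bits. The output is $h$ applied to its first $\ell$ bits. Note that $|y|=O(s+n)$.

(The list) Suppose that the conclusion fails for some $c$ and all $n\ge n_0$. Given $B$, put $n=A\lceil\log s\rceil$. We choose the constant $A$ so large that always $n\ge n_0$, $s^2\le2^{n-1}$ and $|y|\le2^{n/c}$. Call $z\in\{0,1\}^\ell$ *plausible for $\sigma$* if

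$$K^{2^{cn}}\big(h(z)\,\big|\,(B,\sigma,\ell,h)\big)<n\quad\text{for every }h.$$

This can be decided in time $2^{O(n)}=s^{O(1)}$.

For each $h$, the hash values of the plausible strings of length $\ell$ lie in a set of size at most $2^{n-1}$, by Kraft's inequality. By (2), fewer than $2^{n+2}$ strings of length $\ell$ are plausible for $\sigma$. Extending one bit at a time, we can therefore list in polynomial time all vectors whose every prefix is plausible for $\sigma$.

Let $\sigma$ be good and let $z$ be the prefix of $v^\sigma$ of length $\ell$. For every $h$, the machine $S$ outputs $h(z)$ on $(B,\sigma,\ell,h)$ with probability at least $2/3$. By our supposition $z$ is plausible, so $v^\sigma$ is listed. Taking the union over all $\sigma$ gives a list estimator. By Theorem 2 this contradicts $\mathrm{prBPP}\ne\mathrm{prP}$. ∎

**Corollary 2.** *Assume $\mathrm{prBPP}\ne\mathrm{prP}$. There is a constant $b$ such that for every $c\ge1$ there are arbitrarily large $n$ and strings $x,y$ with $|x|=n$ and*

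$$Q^{2^{n/c}}(x|y)\ge2^{-b},\qquad K^{2^{cn}}(x|y)\ge n,$$

$$\mathrm{depth}_b^{(1)}(x|y),\ \mathrm{depth}_b^{(2)}(x|y)\le2^{n/c},\qquad\mathrm{depth}_{n-b}^{(3)}(x|y)>2^{cn}.$$

*Proof.* Apply Theorem 3 with a sufficiently large multiple of $c$, and simulate $S$ on $U$. This gives the first line. The bound on version 1 follows from $Q(x|y)\le1$, and the bound on version 2 from Lemma 1. The Coding Theorem gives $K(x|y)=O(1)$, and hence the bound on version 3. ∎

### 4.3 The Equivalence

**Theorem 4.** *The following are equivalent. Each of (ii)–(vi) asserts that there is a constant $c$ for which the statement holds for all values of the other variables.*

(i) $\mathrm{prBPP}=\mathrm{prP}$.

(ii) *If $Q^d(x|y)\ge2^{-k}$ and $d\ge2$, then $K^{(2^kd)^c}(x|y)\le k+c$.*

(iii) *For some fixed machine $V$ of polynomial overhead, $K_V^d(x|y)\le-\log Q_V^d(x|y)+c$ whenever $d\ge2^{c(|x|+1)}$.*

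(iv) $\mathrm{depth}_{b+c}^{(3)}(x|y)\le\big(2^{|x|+1}+\mathrm{depth}_b^{(1)}(x|y)\big)^c$.

(v) *(Slow growth.) If $U^d(p,y)=x$, then*
$$\mathrm{depth}_{b+2\log(b+1)+c}^{(3)}(x|y)\le\big(2^{|x|+1}+d+\mathrm{depth}_b^{(3)}(p|y)\big)^c.$$

(vi) *If $d\ge2$, then $Kt(x|y)\le c\log\big(d/Q^d(x|y)\big)$.*

*Proof.* (i ⇒ ii, iii) Use Theorem 1, noting that $|x|\le d$, and Corollary 1.

(ii ⇒ vi) Take $k=\lceil-\log Q^d(x|y)\rceil$.

(ii ⇒ iv) Let $d=\max\{2,\mathrm{depth}_b^{(1)}(x|y)\}$ and $k=K(x|y)+b$. Then $Q^d(x|y)\ge2^{-k}$. If the print program has length at most $k$, it gives the bound. Otherwise $k\le2|x|+O(1)$, and (ii) gives it.

(iv ⇒ v) Let $q$ compute $p$ in time $d'=\mathrm{depth}_b^{(3)}(p|y)$, with $|q|\le K(p|y)+b$. Let $\pi$ be the prefix for a machine that runs $U$ and then runs $U$ on the result. Then $\pi q$ computes $x$ in time polynomial in $d+d'$. Since $p$ is computable from $\pi q$ and $y$, we have $|\pi q|\le K(\pi q|y)+b+O(1)$. This bounds $\mathrm{depth}_{b+O(1)}^{(2)}(x|y)$. Now apply Lemma 1 and (iv).

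(Converses) Suppose (i) is false. Given a proposed constant for one of (ii)–(vi), take $x,y$ from Corollary 2 with a much larger $c$ and with $n$ large. These strings violate (ii) and (iv) directly. They violate (vi) because $Kt(x|y)\ge n$.

For (iii), let $d=2^{\Theta(n)}$ be the least time bound allowed there. Simulating $U$ on $V$ gives $Q_V^d(x|y)=\Omega(1)$. Simulating $V$ on $U$ gives $K_V^d(x|y)\ge n-O(1)$.

For (v), the bound on version 2 supplies a program $p$ for $x$ with $|p|\le K(p|y)+O(1)$ and running time $d\le2^{n/c}$. A machine that simulates $U$ and prints the program bits it reads shows that $\mathrm{depth}_{O(1)}^{(3)}(p|y)=O(d\log d)$. Then (v) contradicts the bound on version 3 in Corollary 2. ∎

**Remark 1.** For $d\ge2^{|x|}$ the print program lets us assume $2^k=O(d^2)$ in (ii). So (ii) gives $K^{d^{O(1)}}(x|y)\le-\log Q^d(x|y)+O(1)$ in this range. By Corollary 2, this special case is also equivalent to (i). It remains so when $O(1)$ is weakened to $(1-\varepsilon)|x|+O(1)$, for any fixed $0<\varepsilon<1$.

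**Remark 2.** In $rKt$ [20] the program may toss coins and must print $x$ with probability at least $2/3$. If $rKt(x|y)=\kappa$, then $Q^d(x|y)\ge2^{-O(\kappa)}$ for some $d=2^{O(\kappa)}$. So (vi) implies $Kt(x|y)=O(rKt(x|y))$. Conversely, the strings of Theorem 3 have $rKt(x|y)=O(n/c)$ and $Kt(x|y)\ge n$. This linear relation is therefore also equivalent to (i).

**Remark 3.** By [12], all these statements hold if some language in E needs circuits of size $2^{\Omega(m)}$ at all large lengths $m$. By [11], a proof of any of them would show that NEXP ⊄ P/poly.

## 5 The Overhead of the Machine

The machine in Corollary 1 is slower than the reference machine. Under a standard hypothesis this is necessary.

The Nondeterministic Strong Exponential Time Hypothesis (NSETH) [6] is the following statement. For every $\delta>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas with $\nu$ variables cannot be verified in nondeterministic time $O(2^{(1-\delta)\nu})$.

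We use the Merlin–Arthur protocol of Williams [26], which Chen and Tell [7] used to bound the cost of derandomization from below. The pruning step resembles arguments about membership comparable sets [19].

**Theorem 5.** *Assume NSETH. There is a constant $b$ such that for all $\varepsilon>0$ and $n\ge1$ there are arbitrarily large $d$ and strings $x,y$, with $|x|=n$ and $|y|\le d$, such that*

$$Q^d(x|y)\ge2^{-b}\qquad\text{and}\qquad K^{d^{2-\varepsilon}}(x|y)\ge n.$$

*Proof.* (The protocol) Let $\phi$ be a $k$-CNF formula with $2\nu$ variables and no repeated clauses. Put $N=2^\nu$, and let $\tilde O$ hide factors polynomial in $|\phi|$ and $\nu$. Let $r=\lceil\log(2N|\phi|)\rceil$. Guess a prime $q$ with $2^r<q<2^{r+1}$ and check it by trial division.

Over $\mathbb F_q$, write $\phi$ as a product of clause polynomials. This gives a polynomial $F$ of degree at most $|\phi|$ that agrees with $\phi$ on Boolean points. Let $\psi$ be the tuple of $\nu$ polynomials of degree less than $N$ such that $\psi(i)$ is the binary expansion of $i$ for $0\le i<N$. Put

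$$R(X)=\sum_{z\in\{0,1\}^\nu}F(\psi(X),z).$$

Then $\deg R<N|\phi|$. Since $q>N$, the formula is unsatisfiable if and only if $R$ vanishes on $0,\ldots,N-1$.

Guess a polynomial $R'$ of degree less than $N|\phi|$ and check that it vanishes on these points. With fast interpolation and multipoint evaluation, all this takes time $\tilde O(N)$. It remains to check that $R=R'$.

Identify $r$-bit strings with the points $0,\ldots,2^r-1$. Let $P(u)$ be the fraction of the $r$-bit extensions of $u$ at which $R$ and $R'$ differ. If $R\ne R'$, then the empty prefix has $P\ge1/2$. From $\phi,q,\psi,R'$, a Turing machine evaluates both polynomials at one point in time $\tilde O(N)$.

(The machine) A fixed probabilistic machine $S'$ receives a condition $y$ consisting of these data, a number $t$ in unary, and prefixes $u_x$ indexed by $x\in\{0,1\}^n$. It estimates all $P(u_x)$ within $1/(2t)$, with success probability at least $2/3$, and outputs an index with the largest estimate. Let $b$ be one more than the length of the prefix by which $U$ simulates $S'$.

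(Pruning) Suppose the conclusion fails for some $n$ and $\varepsilon$ and all large $d$. We may assume that $\varepsilon<1$ is rational. Take $t=2^{n+2}r$, and take a large $d=\tilde O(N)$ that bounds $|y|$ and the time $U$ needs to simulate $S'$.

Given $2^n$ prefixes, run all programs shorter than $n$ to find an index $x$ with $K^{d^{2-\varepsilon}}(x|y)\ge n$. This takes time $\tilde O(N^{2-\varepsilon})$. By our supposition, $S'$ outputs $x$ with probability less than $1/2$. So some run with successful estimates outputs an index $x'\ne x$, and then $P(u_{x'})\ge P(u_x)-1/t$. Deleting $u_x$ therefore lowers the maximum of $P$ by at most $1/t$.

Start with the empty prefix. In each of $r$ rounds, replace every prefix by its two extensions, and then delete prefixes as above until fewer than $2^n$ remain. There are at most $2^nr$ deletions, so the maximum of $P$ drops by at most $1/4$ in all. If $R\ne R'$, one of the final $r$-bit strings has $P>0$, so the polynomials differ at that point. Accept if and only if they agree on all final strings.

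This verifies unsatisfiability in time $\tilde O(2^{(1-\varepsilon/2)2\nu})$ for every $k$, contrary to NSETH. ∎

**Corollary 3.** *Assume NSETH, and let $V$ have overhead $t^\gamma$ with $1\le\gamma<2$; for instance $V=U$. For every $n\ge1$ there are arbitrarily large $d$ and strings $x,y$ with $|x|=n$ such that*

$$-\log Q_V^d(x|y)=O(1)\qquad\text{and}\qquad K_V^d(x|y)\ge n-O(1).$$

*The constants depend only on $V$.*

*Proof.* Apply Theorem 5 with $2-\varepsilon>\gamma$, and call its time bound $d_0$. Simulating $U$ on $V$ gives the first claim for some $d=\Theta(d_0^\gamma)$. Simulating $d$ steps of $V$ on $U$ takes $O(d\log d)\le d_0^{2-\varepsilon}$ steps for large $d_0$. This gives the second claim. ∎

Chen and Tell [7] derive nearly quadratic derandomization of linear time from hardness assumptions. If NSETH holds and $\mathrm{Der}(a)$ holds for all $a>2$, then Corollaries 1 and 3 locate the threshold. In the exponential range, the conditional form of (1) is attainable with overhead $t^\gamma$ for every $\gamma>2$ and for no $\gamma<2$.

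## 6 The Empty Condition

The proof of Theorem 2 uses the condition to pass information from one round to the next. Without a condition we obtain a weaker form of derandomization, and that form is also sufficient.

We use Sudan's algorithm [24], as Sivakumar [22] did for membership comparable sets. Given $N$ points in $\mathbb F_q^2$, it lists all polynomials of degree less than $M$ that pass through at least $3\sqrt{MN}$ of them. It runs in deterministic time polynomial in $N$, $M$ and $q$.

**Theorem 6.** *The following are equivalent.*

(a) $\mathrm{prBPE}\subseteq\mathrm{prE}/O(\log m)$.

(b) *There is a constant $c$ such that $K^{d^c}(x)\le-\log Q^d(x)+c\log\log d$ for all $x$ and all $d\ge\max\{4,2^{|x|}\}$.*

*Proof.* (a ⇒ b) Let $j=\lceil\log d\rceil$ and $k=\lceil-\log Q^{2^j}(x)\rceil$. The constant $c$ absorbs finitely many values of $d$, so by the print program we may assume $k\le3j$.

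Encode the triples $(j,k,x')$ with $|x'|\le j$ and $k\le3j$ by strings of length $5j$. Telling $Q^{2^j}(x')\ge2^{-k}$ from $Q^{2^j}(x')<2^{-k-1}$ is a problem in prBPE. Given $j$, $k$ and the advice, we list the accepted strings $x'$ in time $2^{O(j)}$. There are at most $2^{k+1}$ of them, and $x$ is one. These data and the index of $x$ form a program of length $k+O(\log j)$.

(b ⇒ a) Fix a probabilistic algorithm with time $2^{O(m)}$, and let $m$ be large. Let $P\in[0,1]^M$ be the vector of its acceptance probabilities on the $M=2^m$ inputs of length $m$. Use Lemma 2 with $t=100$. Put $q=2^{3m}$ and identify $0,\ldots,100$ with distinct elements of $\mathbb F_q$. A vector $v$ is then the coefficient vector of a polynomial $f_v$ of degree less than $M$.

Consider the machine that reads a self-delimiting code for $m$, chooses $\sigma<4M$ and $\alpha\in\mathbb F_q$ at random, computes $v$ by Lemma 2, and prints $(\sigma,\alpha,f_v(\alpha))$ in $7m+2$ bits. For good $\sigma$ and every $\alpha$, the triple $(\sigma,\alpha,f_{v^\sigma}(\alpha))$ has $Q^d=\Omega(1/(m^2Mq))$, for a suitable $d=2^{O(m)}$ with $d\ge2^{7m+2}$.

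By (b), running all short programs produces in time $2^{O(m)}$ a set $\Lambda$ that contains all these triples. Its size is at most $\lambda Mq$, for an integer $\lambda=m^{O(1)}$.

At most $M$ values of $\sigma$ occur in more than $\lambda q$ triples of $\Lambda$. For these let $L_\sigma$ be empty. For every other $\sigma$, let $L_\sigma$ be the set of $v\in\{0,\ldots,100\}^M$ with $(\sigma,\alpha,f_v(\alpha))\in\Lambda$ for all $\alpha$. Sudan's algorithm finds $L_\sigma$, since $q\ge3\sqrt{M\lambda q}$. Moreover $|L_\sigma|<2\lambda$, because the graphs of $2\lambda$ polynomials would cover at least $2\lambda q-2\lambda^2M>\lambda q$ points.

For at least $2M$ values of $\sigma$ we have $v^\sigma\in L_\sigma$. In the maximum norm, these vectors are within distance 1 of each other and of $100P$. Call a listed vector *popular* if, for at least $2M$ values of $\sigma$, it is within distance 1 of a member of $L_\sigma$. The vectors $v^\sigma$ just mentioned are popular.

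Greedily choose a maximal set of popular vectors at pairwise distance greater than 2. No list entry is within distance 1 of two chosen vectors, and there are at most $8\lambda M$ list entries. So at most $4\lambda$ vectors are chosen. By maximality, one of them is within distance 3 of $100P$. Its index is the advice, and comparing its entries with 50 solves the problem on all inputs of length $m$. ∎

The proofs of Theorems 4 and 6 remain valid when all machines and circuits have access to an oracle. The next theorem shows that no proof of this kind derives BPE = E from (b).

**Theorem 7.** *There is an oracle relative to which $\mathrm{prBPE}\subseteq\mathrm{prE}/1$ and $\mathrm{BPE}\ne\mathrm E$. Relative to it, statement (b) of Theorem 6 is true and all statements of Theorem 4 are false.*

*Proof.* (Setting) Let $d_i=2^{2^i}$. Fix a universal probabilistic oracle machine with polynomial slowdown, whose input $e$ codes a machine and an input for it. For $0\le e<d_i$, let $P(e,i)$ be the probability that it accepts $e$ within $d_i$ steps.

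The oracle consists of a set $A$ and, for each *level* $i$, two tables $H_{i,0},H_{i,1}\in\{0,1\}^{d_i}$. These tables are stored at addresses of length $2d_i$. Thus $P(e,i)$ depends only on the tables of lower levels and on $A$ up to length $d_i$.

A table of level $i$ is *correct* if its entry $e$ is 1 whenever $P(e,i)\ge2/3$, and 0 whenever $P(e,i)\le1/3$. If every level has a correct table, then $\mathrm{prBPE}\subseteq\mathrm{prE}/1$. Indeed, we use the least level that is large enough for the given input length, and the advice names its correct table.

At each length, $A$ will contain either no strings or at least half of them. So the language $\{1^N:A\cap\{0,1\}^N\ne\varnothing\}$ is in BPP. We keep it out of P. This gives prBPP ≠ prP, and writing $N$ in binary gives BPE ≠ E.

(A stage) Each stage defeats one deterministic oracle machine $G$ with time bound $N^c$. At its start, the tables below some level $j$ and the set $A$ below length $d_j$ are fixed. We can make $j$ as large as we wish by adding no strings to $A$ and filling in correct tables.

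Put $N=d_j$, and leave $A$ empty at the lengths strictly between $N$ and $d_{j+c+1}$. We must choose $A_N=A\cap\{0,1\}^N$ and the tuple $H$ of tables at the levels $j,\ldots,j+c$. These determine the computation of $G$ on $1^N$.

For a vector $\rho\in[0,1]^{\{0,1\}^N}$, let $A_\rho$ be the random set that contains each $z$ independently with probability $\rho_z$. Generate a random tuple $H$ level by level, each time using the lower tables already generated:

- Entry $e$ of $H_{i,0}$ is 1 if and only if $P(e,i)>1/2$ when $A_N=\varnothing$.
- Entry $e$ of $H_{i,1}$ is 1 if and only if $\bar P(e,i)>\theta_i$. Here $\bar P$ is the mean of $P$ over $A_N=A_\rho$, and $\theta_i$ is a fresh uniform number in $[0.4,0.6]$.

Let $\pi_\rho(H)$ be the probability of $H$. It is continuous in $\rho$: given the lower tables, a fixed $H_{i,1}$ arises from an interval of thresholds whose endpoints are continuous in $\rho$. For each $\rho$, at most $\prod_i(d_i+1)$ tuples have positive probability.

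For $z\in\{0,1\}^N$, define $\mu_\rho(z|H)$ as follows. Sum, over all pairs $(e,i)$ of this stage, the probability that the corresponding computation queries $z$ when the tables are $H$ and $A_N=A_\rho$. Add 1 if $G$ queries $z$ on input $1^N$ when the tables are $H$ and $A_N=\varnothing$. Put

$$\mu_\rho(z)=\sum_H\pi_\rho(H)\,\mu_\rho(z|H).$$

Choose $T=N^{O(1)}$ to bound the number of pairs $(e,i)$, the support size of $\pi_\rho$, and every sum $\sum_z\mu_\rho(z|H)$.

(The fixed point) By Brouwer's theorem there is a $\rho$ with

$$\rho_z=\max\{0,\,1-2^{N/2}\mu_\rho(z)\}\quad\text{for all }z.$$

Fix it, and fix a tuple $H$ with $\pi_\rho(H)\ge1/T$. Then

$$\sum_z(1-\rho_z)\le T2^{N/2},\qquad\text{and}\qquad\mu_\rho(z|H)<T2^{-N/2}\ \text{ whenever }\rho_z>0. \tag{3}$$

For large $N$ it follows that, when $A_N=\varnothing$, every $z\in\{0,1\}^N$ queried by $G$ has $\rho_z=0$. So $G$ gives the same answer for $A_N=\varnothing$ as for every possible outcome of $A_\rho$.

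We bound the variance of $P(e,i)$ over $A_\rho$. It equals the probability that two runs with a common set $A_\rho$ both accept, minus the same probability for two runs with independent sets. Couple the two experiments by sampling memberships when they are first queried. They can differ only if the independent runs both query some $z$ with $\rho_z>0$. By (3), the variance is at most

$$\sum_{z:\,\rho_z>0}\mu_\rho(z|H)^2\le T^22^{-N/2}.$$

By Chebyshev's inequality, with probability $1-o(1)$ every $P(e,i)$ is within $1/20$ of its mean. By (3) and Markov's inequality, with probability $1-o(1)$ the set $A_\rho$ contains at least half of the strings. Take an outcome $A^*$ with both properties.

If $A_N=A^*$, all tables $H_{i,1}$ of this stage are correct. If $A_N=\varnothing$, all tables $H_{i,0}$ are correct. The machine $G$ answers the same in both cases, and we choose the case in which it is wrong. ∎

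## 7 Conclusion

For conditional complexity and exponential or larger running times, the time-bounded Coding Theorem with a polynomial loss in time is equivalent to prBPP = prP. If this equality holds, the three versions of logical depth agree in that range up to a polynomial, with a change in significance that does not depend on the string. If it fails, a string can have depth $2^{\varepsilon n}$ at constant significance in Bennett's sense while every program shorter than the string needs more than $2^{n/\varepsilon}$ steps, for every $\varepsilon>0$. On the reference machine, with the same time bound on both sides, the conditional identity is false under NSETH.

Two questions remain open. The first concerns coding in time polynomial in $d$ alone, with additive term $O(\log d)$, when $d$ is much smaller than $1/Q^d(x|y)$. Theorem 4 shows that prBPP = prP is necessary for a conditional theorem that covers all $d$, but we have not shown that it is sufficient. The second concerns the empty condition. Our exact characterization there has additive term $O(\log\log d)$. For a constant term, prBPP = prP is sufficient and statement (a) of Theorem 6 is necessary.
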